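# Undecidability of Asymptotic Security for Bayesian Defense Mechanisms with Two Types and a Memoryless Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian defense mechanism is known to secure a control system asymptotically when strategies are pure, distinct actions induce distinct transitions, and the utilities are detection-averse. The last condition means that the attacker is identified in no equilibrium, and characterizing it has been left open. This paper shows that it is undecidable. The result holds with two sender types, long-run average utilities that depend only on the type and the reaction, and eleven reactions that do not influence the plant. The plant is one fixed memoryless channel with full support, and only the sender's utility varies. Pure and randomized strategies are both covered. The proof makes the incentive constraints simulate a two-counter machine, with the defender's belief as the program counter and the sender's continuation utility as the memory. It uses exact equilibria and nongeneric utilities. Asymptotic security in pure strategies and attainability of given equilibrium utilities are undecidable as well. In contrast, for utilities of the same form, a linear program decides whether detection-aversion holds for all finite plants that the reactions do not influence.

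**Index Terms.** Bayesian methods, game theory, security, signaling games, undecidability.

## I. Introduction

A security guarantee for a control system is useful only if the designer can tell when it applies. This is a particular concern for guarantees that rest on the attacker's rationality, because their hypotheses refer to equilibria.

Sasahara and Sandberg [1] obtained a guarantee of this kind. Their defender observes the state of a Markov decision process (MDP) and updates a belief about whether the controller is benign or malicious. They call the utilities *detection-averse* if, in every equilibrium, the belief in an actual attack almost surely stays short of certainty in the limit. For pure strategies, and plants in which distinct actions induce distinct transitions, they prove that such an attacker eventually behaves benignly. They verify the hypothesis in one example and ask for a general condition. This paper takes up that question: *can a designer who knows the whole model determine whether a Bayesian defense mechanism secures it?*

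We find that *no algorithm can do so, even for a plant without dynamics.* We construct one memoryless plant with full support and one defender with eleven reactions, none of which affects the plant. There are two sender types, and all utilities depend only on the type and the reaction. To each input of a two-counter machine we associate a sender's utility, with the following consequences.

- If the machine halts, the belief stays below a fixed constant smaller than one in every equilibrium, pure or randomized.
- If it does not halt, some pure perfect Bayesian equilibrium (PBE) exposes the attacker with positive probability.

This model lacks the usual sources of undecidability. The hidden information is one bit that never changes, the plant has no memory, and the defender only listens. Moreover, randomization tends to convexify equilibrium sets, which destroys arithmetic encodings. The main technical step is to show that observation noise, together with opposed interests of the two types, can prevent this convexification.

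We also identify a question that can be answered. For utilities of the same form, the largest equilibrium probability of detection, over all finite plants unaffected by reactions, is the value of a linear program. The difficulty therefore comes from fixing the plant.

### Related Work

The convergence argument in [1] is close to the merging argument used for reputations under imperfect monitoring [2]. The impact of covert attacks on an MDP under a divergence constraint is quantified in [3]. Neither work decides what happens in the equilibria of a given game.

Our games are repeated games with incomplete information on one side. With observed actions, their equilibria were characterized by Hart [4], and long cheap talk was characterized by Aumann and Hart [5]. That noise can sustain outcomes unavailable with noiseless messages is known [6]. The algorithmic results for few types are positive. A sender-optimal equilibrium of one-shot cheap talk is computable in polynomial time for a fixed number of types [7]. So is an optimal committed conversation of a given length with binary types [8].

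Undecidability is known for partially observable MDPs [9], for Nash equilibria of stochastic games with many players [10], and for multi-objective stochastic games under deterministic strategies [11]. These reductions rely on a controlled state. Storing counters in expected utilities is an idea of [10], [11], and the encoding by prime powers goes back to Minsky [12]. We also use continuation utilities in the manner of [13]. To our knowledge, the use of the belief as a program counter and the rigidity argument against randomization are new. Our linear program is an application of the revelation principle [14], [15].

### Organization and Preliminaries

Section II describes the model. Section III gives the construction and the main theorem. Section IV draws consequences for verification, and Section V concludes. All proofs are in the appendix.

For vectors on a finite set, $u\cdot v$ is the inner product, $u/v$ and $u^{-1}$ are taken coordinatewise, and $\|u\|$ is the maximum norm. The point mass at $x$ is $\delta_x$, and $\nu(\mathcal W)$ is the uniform distribution on $\mathcal W$. The *odds* of a belief $p$ are $p/(1-p)$. We use standard martingale theorems from [16].

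A two-counter machine has finitely many locations and two nonnegative integer counters. Each location either halts, or increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not. By [12], there is such a machine for which
$$H:=\{n\ge 0:\text{ the machine halts from the counter values }(n,0)\}$$
is undecidable. We fix this machine throughout.

## II. Modeling using Stochastic Signaling Games

### A. Motivating Example

Suppose that a controller's commands are seen only through a noisy sensor and that the defender responds by choosing an audit level. Let there be two levels. The defender prefers to audit when his belief in an attack exceeds $1/2$, and the attacker loses one unit per audit. If the prior is below $1/2$, an attacker who is audited with positive frequency would gain by copying the benign controller. Hence these utilities are detection-averse for every sensor.

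One might expect finitely many comparisons of this kind to settle every such model. We show that this fails with eleven audit levels.

### B. The Game

The sender has a type $\theta\in\{\theta_{\rm m},\theta_{\rm b}\}$, malicious or benign, which the receiver does not know. The common prior probability of $\theta_{\rm m}$ is $\pi\in(0,1)$. At step $k$ the sender chooses an action in $\mathcal A$, and the receiver chooses a reaction $R_k\in\mathcal R$. A finite MDP with a fixed initial state then generates the next state in $\mathcal X$. Each player observes the states and his or her own past choices, and may randomize.

**Definition 1 (Passive and Elementary Games).** A game is *passive* if the transitions do not depend on the reaction and the utilities have the form $U^{\rm s}(\theta,r)$ and $U^{\rm r}(\theta,r)$. It is *elementary* if, in addition, the law of the next state depends only on the action, has full support, and differs between distinct actions.

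Elementary games are instances of the game $\mathcal G_1$ of [1] and satisfy its Assumption 1. In an elementary game we identify an action with the law $P$ of the next state. We abbreviate $U^{\rm m}:=U^{\rm s}(\theta_{\rm m},\cdot)$ and $U^{\rm b}:=U^{\rm s}(\theta_{\rm b},\cdot)$.

**Definition 2 (Equilibrium).** A strategy profile is an *equilibrium* if the expected average utilities of the receiver and of each sender type converge, and no unilateral deviation gives a larger limit superior. It is a *PBE* if this also holds conditionally on every state history.

For pure strategies, this is the PBE of [1] whenever the limits assumed there exist. Every elementary game has a pure PBE: both types always take the same action, and the receiver responds optimally to the prior.

For a state history $h$, let $p_h$ be the posterior probability of $\theta_{\rm m}$ and let $L_h$ be its odds. The extension of $h$ by a state $x$ is written $hx$. The belief process $p_k$ is a bounded martingale with limit $p_\infty$. We write $\mathbb P_{\rm m}$ for probability conditional on $\theta_{\rm m}$, and ${\rm BR}(p)$ for the set of reactions maximizing
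$$\ell_r(p):=pU^{\rm r}(\theta_{\rm m},r)+(1-p)U^{\rm r}(\theta_{\rm b},r).$$

**Definition 3 (Detection-averse Utilities [1]).** The utilities are *detection-averse* for a class of equilibria if $\mathbb P_{\rm m}(p_\infty=1)=0$ in every equilibrium of that class.

The class in [1] is that of pure PBE. Our result holds for this class, for all equilibria, and for every class between them.

## III. Analysis: Undecidability of Detection-aversion

### A. Equilibrium Conditions

We first describe an equilibrium through the long-run frequency $f$ of reactions and the sender's continuation utilities $w_h=(w^{\rm m}_h,w^{\rm b}_h)$.

**Lemma 1.** Fix an equilibrium of a passive game. There exist a random probability vector $f$ on $\mathcal R$ and pairs $w_h$, equal at the initial history to the sender's equilibrium utilities, with the following properties at every history $h$ of positive probability.

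(a) Almost surely, $f$ is supported on ${\rm BR}(p_\infty)$.

(b) $p_hw^{\rm m}_h=\mathbb E[p_\infty\, f\cdot U^{\rm m}\mid h]$ and $(1-p_h)w^{\rm b}_h=\mathbb E[(1-p_\infty)\,f\cdot U^{\rm b}\mid h]$.

(c) If $0<p_h<1$, then
$$\mathbb E[(p_\infty-p_h)\,f\cdot U^{\rm m}\mid h]\ \ge\ 0\ \ge\ \mathbb E[(p_\infty-p_h)\,f\cdot U^{\rm b}\mid h].$$

(d) If the game is elementary, every action that type $\theta$ uses with positive probability at $h$ maximizes $\sum_xP(x)w^\theta_{hx}$ over all actions $P$.

Property (c) says that neither type gains by imitating the other. Property (d) excludes profitable one-step deviations.

### B. Programs with One Register

A *program* consists of a finite set $V$ of nodes, a start node $v_0$, and instructions $1,\dots,N$. Instruction $i$ has a source $v(i)\in V$ and a finite list of successors $(v',\lambda)$, where $v'\in V\cup\{{\rm acc}\}$ and $\lambda$ is a positive rational. A node may be the source of several instructions or of none.

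A set $S\subset V\times(0,\infty)$ is *viable* if its second coordinates are bounded and, for every $(v,t)\in S$, some instruction with source $v$ satisfies
$$(v',\lambda t)\in S\cup\{({\rm acc},1)\}\quad\text{for all its successors }(v',\lambda).$$

**Lemma 2.** There is a program with the following properties. If $n\in H$, no viable set contains $(v_0,2^{-n})$. If $n\notin H$, some viable subset of $V\times(0,1]$ contains it.

### C. Construction of the Plant

The construction uses positive rational parameters, chosen in the order
$$\kappa,\quad\mu,\quad\tau,\quad\vartheta,\quad\eta,\quad\sigma.$$
Each is small enough, given its predecessors, to meet the requirements stated here and in the appendix. None depends on $n$.

Assign distinct rational odds $L(v)\in(1,2)$ to the elements of $V\cup\{{\rm acc},{\rm free}\}$, and let $p(v)$ be the corresponding beliefs. Put $L_i:=L(v(i))$. We call $1/2$, $2$, $L({\rm acc})$ and $L({\rm free})$ the *terminal odds*. Let $\mathcal L$ be the finite set consisting of $1/2$, $2$, all the $L(v)$, and their reciprocals.

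We use the following fact repeatedly. A finite list of positive rationals with entries on both sides of one is the quotient $Q^+/Q^-$ of two positive rational probability vectors. It suffices to choose $Q^-$ so that the list has mean one.

*Main states.* For $0\le i\le N$, *block* $i$ consists of two states $x_i^\uparrow,x_i^\downarrow$. Let $\mathcal Y$ be the union of the blocks. Choose laws $B_i^\pm$ on block $i$ with
$$B_0^+/B_0^-=\big(L(v_0),\tfrac12\big),\qquad B_i^+/B_i^-=\Big(\frac2{L_i},\frac1{2L_i}\Big)\quad(i\ge1).$$
With $\bar B_i:=(B_i^++B_i^-)/2$, define the *main laws*
$$M_i^\pm:=\frac1{N+2}\Big(2B_i^\pm+\sum_{j\ne i}\bar B_j\Big).$$
They are positive on $\mathcal Y$. They form a basis of $\mathbb R^{\mathcal Y}$, since their span contains every $B_i^+-B_i^-$ and every $\bar B_i$.

A *guard law* is a vector
$$(1-\kappa)\frac{M+M'}2+\kappa\delta_y,\tag{1}$$
where $M\neq M'$ are main laws and $y\in\mathcal Y$. Suppose that $M\mapsto M\cdot g$ has a unique minimizer among the main laws. For small $\kappa$, its value at every guard law then strictly exceeds that minimum. We choose $\kappa$ so that this implication holds whenever $g$ is a quotient of two main laws.

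*Rare states.* For $i\ge1$, let $\mathcal Z_i$ contain one state with *target* $L(v')$ for each successor $(v',\lambda)$ of instruction $i$. It also contains three states with targets $1/2$, $2$ and $L({\rm free})$. Choose laws $Q_i^\pm$ on $\mathcal Z_i$ whose quotient is the target divided by $L_i$.

Let $\mathcal Z$ consist of the disjoint sets $\mathcal Z_i$, a state $z_0$, and enough further states that some map $z\mapsto G_z$ from $\mathcal Z$ covers all guard laws. Add one more state $x_*$, and put
$$\mathcal Z_*:=\mathcal Z\cup\{x_*\},\qquad \mathcal X:=\mathc Y\cup\mathcal Z_*.$$

*Actions.* Write $m:=1-\mu^2-\mu^3$. The plant has the actions
$$
\begin{aligned}
P_i^\pm&:=mM_i^\pm+\mu^2Q_i^\pm+\mu^3\nu(\mathcal Z_*\setminus\mathcal Z_i)&&(i\ge1),\\
P_z&:=(1-\mu-\mu^3)G_z+\mu\delta_z+\mu^3\nu(\mathcal Z_*)&&(z\in\mathcal Z),\\
P_0^+&:=mM_0^++\tfrac12\mu^2(\delta_{z_0}+\delta_{x_*})+\mu^3\nu(\mathcal Z_*),\\
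P_0^-&:=mM_0^-+\mu^2\delta_{x_1^\uparrow}+\mu^3\big((1-\vartheta)\nu(\mathcal Z)+\vartheta\delta_{x_*}\big),\\
\tilde P_0^+&:=P_0^++\tfrac12\mu^2(2\delta_{z_0}-\delta_{x_*}-\delta_{x_0^\uparrow}),\\
\tilde P_0^-&:=P_0^-+\mu^3(\delta_{x_*}-\delta_{x_0^\uparrow}),
\end{aligned}\tag{2}
$$
where $\vartheta\le1/2$, together with the tie actions defined next. We call $P_z$ a *guard action*.

Fix $i\ge1$. Suppose that the odds are $L_i$, the malicious type takes $P_i^+$, and the benign type takes $P_i^-$. Let $p^i_x$ be the posterior after the state $x$. Its odds are $2$ or $1/2$ on block $i$, the target on $\mathcal Z_i$, and $L_i$ elsewhere.

Define multipliers $\lambda^i_x$ as follows.

- They are $0$ on block $i$ and at the states of $\mathcal Z_i$ with targets $1/2$ and $2$.
- They equal $\lambda$ at the state associated with a successor $(v',\lambda)$.
- They are $1$ outside block $i$ and $\mathcal Z_i$.
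- At the state with target $L({\rm free})$, the multiplier is determined by
$$\sum_x\big[p(v(i))P_i^+(x)+(1-p(v(i)))P_i^-(x)\big]\lambda^i_x=1.\tag{3}$$

Let $\mathcal D_i$ be a rational basis of the space of vectors $d\in\mathbb R^{\mathcal X}$ that vanish on block $i$ and satisfy
$$\sum_xd_x=\sum_x\frac{d_x}{p^i_x}=\sum_x\frac{d_x\lambda^i_x}{p^i_x}=0.\tag{4}$$
The *tie actions* of instruction $i$ are $P_i^+\pm\tau d$ for $d\in\mathcal D_i$.

The actions other than guards are divided into *classes*. For $i\ge1$, the class $\mathcal C_i^+$ consists of $P_i^+$ and its tie actions, and $\mathcal C_i^-:=\{P_i^-\}$. Also $\mathcal C_0^\pm:=\{P_0^\pm,\tilde P_0^\pm\}$.

We take $\tau$ so small that $\|\tau d\|$ is at most half the least entry of $P_i^+$ and that, for every mixture $q$ of $\mathcal C_i^+$,
$$L_i\,q(x)/P_i^-(x)\in\mathcal L\ \text{ for all }x\quad\Longrightarrow\quad q=P_i^+.\tag{5}$$
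This is possible because $\mathcal L$ is finite. All actions have full support.

**Lemma 3.** For sufficiently small $\mu$, there are $e_0>0$ and $C_0$ such that the following hold.

(a) If $P\cdot\Delta=0$ for all actions $P$, then $\Delta=0$.

(b) Let $i\ge1$ and $\rho=P_i^+/P_i^-$. Then $P\cdot\rho^{-1}>1$ for $P\notin\mathcal C_i^+$, and $P\cdot\rho>1$ for $P\notin\mathcal C_i^-$.

(c) Let mixed actions $\alpha,\beta$ induce the laws $q^{\rm m},q^{\rm b}$, and let $\rho:=q^{\rm m}/q^{\rm b}$ take values in $[1/4,4]$. Suppose that $0\le e\le e_0$ and
$$
\begin{aligned}
P\cdot\rho^{-1}&\ge1-e\ \text{ for all }P,& P\cdot\rho^{-1}&\le1+e\ \text{ if }\alpha(P)>0,\\
P\cdot\rho&\ge1-e\ \text{ for all }P,& P\cdot\rho&\le1+e\ \text{ if }\beta(P)>0.
\end{aligned}\tag{6}
$$
Then either $\|\rho-1\|\le C_0e$, or there is $i\ge1$ such that one of $\alpha,\beta$ is supported on $\mathcal C_i^+$ and the other on $\mathcal C_i^-$.

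Condition (6) describes two types that each push the belief in their own direction. Part (c) says that such types either reveal almost nothing or use the two classes of a single instruction.

### D. Construction of the Utilities

Put
$$\bar L:=\frac{P_0^+(x_*)}{5P_0^-(x_*)},$$
which is as large as we wish when $\vartheta$ is small. Let $\bar p$ be the belief with odds $\bar L$.

Consider the convex function $\varphi(p)=\sum_j|p-p^{(j)}|$, where $p^{(j)}$ ranges over $\bar p$ and the four beliefs with terminal odds. We specify each reaction by its affine function $\ell_r\le\varphi$.

- The first five affine pieces of $\varphi$ are the *default* reactions. They are optimal only at beliefs $p\le\bar p$, and at every such belief one of them is optimal.
- The last piece is the *alarm*. It is optimal exactly when $p\ge\bar p$.
- At a belief with terminal odds, the average of the two adjacent pieces gives an *exact* reaction, which is optimal only at that belief.

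Each exact reaction has a *label* $\zeta$. The label is $0$ at odds $1/2$ and $2$, and it is $\sigma$ at $L({\rm acc})$. At $L({\rm free})$ we use two copies of the reaction, with labels $\pm\eta$. There are eleven reactions in total. We require $\eta\le1/24$ and $\sigma|\lambda^i_x|\le\eta$ for all $i,x$, so that in particular $\sigma\le\eta$.

The input $n$ enters only through
$$c:=p(v_0)+\sigma2^{-n}\in[1/2,17/24].$$
The sender's utilities $(U^{\rm m},U^{\rm b})$ are $(-2,-2)$ for a default reaction and $(-4,0)$ for the alarm. For an exact reaction with belief $p$ and label $\zeta$, they are
$$W(p,\zeta):=\Big(\frac{p-c+\zeta}{p},\ -\frac{p-c+\zeta}{1-p}\Big).\tag{7}$$
Both coordinates have absolute value at most $5/4$. Denote the resulting elementary game with prior $\pi$ by $\mathcal G(n,\pi)$.

The two types have opposite preferences over $\zeta$. Thus they cannot use the plant's noise as a lottery over $\zeta$ while taking the same action. This is what allows $\zeta/\sigma$ to serve as the register.

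### E. Undecidability

The first step is to show that sufficiently high continuation utilities force the program to run.

**Lemma 4.** Suppose that an equilibrium of $\mathcal G(n,\pi)$ has a history $h_0$ with $w^{\rm m}_{h_0}\ge0$ and $w^{\rm b}_{h_0}\ge0$. Then $(v_0,2^{-n})$ belongs to a viable set.

Next, the belief can pass $\bar p$ only if such continuation utilities are offered somewhere.

**Lemma 5.** Suppose that an equilibrium of $\mathcal G(n,1/2)$ has a history with belief greater than $\bar p$. Then it has a history $h_0$ with $w^{\rm m}_{h_0}\ge0$ and $w^{\rm b}_{h_0}\ge0$.

Finally, an infinite run of the machine supplies the necessary incentives.

**Lemma 6.** Let $n\notin H$.

(a) The game $\mathcal G(n,p(v_0))$ has a pure PBE with sender's utilities $(0,0)$.

(b) The game $\mathcal G(n,1/2)$ has a pure PBE in which, with $\mathbb P_{\rm m}$-probability at least $\epsilon_*:=P_0^+(x_*)/5$, the two types are prescribed different actions at every step and $p_\infty=1$.

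These lemmas yield the main result.

**Theorem 1.** The games $\mathcal G(n,1/2)$ are elementary, have two types and eleven reactions, and have rational data computable from $n$. Only the sender's utility depends on $n$. The constants $\bar p<1$ and $\epsilon_*>0$ are independent of $n$, and the following hold.

1. If $n\in H$, then in every equilibrium, pure or randomized, $p_h\le\bar p$ at every history.
2. If $n\notin H$, then some pure PBE satisfies $\mathbb P_{\rm m}(p_\infty=1)\ge\epsilon_*$.

Consequently, detection-aversion is undecidable for elementary games with rational data, for every class of equilibria that contains the pure PBE.

Theorem 1 rules out an algorithmically checkable necessary and sufficient condition for the hypothesis of [1]. Assuming ergodicity, using reactions that leave the plant untouched, or allowing randomization does not remove the obstacle.

## IV. Application: Verification of Asymptotic Security

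### A. Verification for a Given Plant

Detection-aversion is only a hypothesis in [1], so one might try to verify the conclusion directly. Following [1], a pure profile is *asymptotically benign* if, $\mathbb P_{\rm m}$-almost surely, the actions prescribed to the two types differ only finitely often.

**Corollary 1.** For elementary games with two types, eleven reactions and rational data, no algorithm performs any of the following tasks.

(a) Decide whether every pure PBE is asymptotically benign.

(b) Decide whether the sender's utilities $(0,0)$ are attained in some equilibrium.

(c) Compute the supremum of $\mathbb P_{\rm m}(p_\infty=1)$ over equilibria with error less than $\epsilon_*/2$.

Parts (b) and (c) also hold with pure PBE in place of equilibria.

Part (b) does not refer to security. It shows that equilibrium payoffs are undecidable for undiscounted repeated games with one bit of private information and noisy public signals.

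### B. Verification for All Plants

Fix utilities $U^{\rm s}(\theta,r)$, $U^{\rm r}(\theta,r)$ and a prior $\pi\in(0,1)$. Let $D$ be the maximum of $\sum_ry_*(r)/\pi$ over nonnegative vectors $y_{\rm m},y_{\rm b},y_*\in\mathbb R^{\mathcal R}$ subject to the following linear constraints.

1. The vector $y_*$ is supported on ${\rm BR}(1)$. The entries of $y_{\rm m}+y_*$ sum to $\pi$, and those of $y_{\rm b}$ sum to $1-\pi$.
2. For every $r$, the function $r'\mapsto y_{\rm m}(r)U^{\rm r}(\theta_{\rm m},r')+y_{\rm b}(r)U^{\rm r}(\theta_{\rm b},r')$ is maximized at $r'=r$.
3. The vector $g:=(y_{\rm m}+y_*)/\pi-y_{\rm b}/(1-\pi)$ satisfies $g\cdot U^{\rm m}\ge0\ge g\cdot U^{\rm b}$.

**Theorem 2.** The maximum of $\mathbb P_{\rm m}(p_\infty=1)$ over all equilibria of all passive games with these utilities and this prior is $D$. Hence the utilities are detection-averse for all equilibria of all such games if and only if $D=0$.

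Thus $D=0$ certifies detection-aversion without any knowledge of the transition probabilities. When $D>0$, Theorem 1 shows that no general procedure can settle the question from those probabilities.

## V. Conclusion

We have shown that detection-aversion is undecidable for stochastic signaling games with two types, even when the plant is a fixed memoryless channel with full support. The same holds for asymptotic security in pure strategies. In passive games, the version of the question that ranges over all plants is a linear program.

The construction uses exact indifferences and a large plant with very small transition probabilities. It does not settle the problem for generic utilities, for approximate equilibria, or for plants with two states. These cases are natural places to look for exact and checkable conditions.

## Appendix: Proofs of Propositions

### Proof of Lemma 1

Replace each sender type's strategy by the conditional law of her action given her type and the state history. This preserves the law of the states. Given the states, the receiver's reactions are independent of the sender's type and actions, so all utilities are preserved too.

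Let $F_T:=T^{-1}\sum_{k<T}\delta_{R_k}$. By a diagonal argument, there is a subsequence along which
$$f_h^\theta:=\lim_T\mathbb E[F_T\mid\theta,h]$$
exists for every pair $(\theta,h)$ of positive probability. Set $w_h^\theta:=f_h^\theta\cdot U^{\rm s}(\theta,\cdot)$, with arbitrary values for null pairs. The vectors $f_h:=\lim_T\mathbb E[F_T\mid h]$ form a bounded martingale $(f_k)$. Let $f$ be its limit.

For $k$ at least the length of $h$, conditional independence gives
$$\mathbb E[\mathbf 1_{\{\theta=\theta_{\rm m}\}}\delta_{R_k}\mid h]=\mathbb E[p_k\delta_{R_k}\mid h].$$
For a large fixed $j$, replacing $p_k$ by $p_j$ changes the right side by an amount that is uniformly small over $k\ge j$. Averaging over $k$ and then letting $j\to\infty$, we obtain
$$p_hf^{\rm m}_h=\lim_j\mathbb E[p_jf_j\mid h]=\mathbb E[p_\infty f\mid h].$$
Subtracting from $f_h$ gives $(1-p_h)f^{\rm b}_h=\mathbb E[(1-p_\infty)f\mid h]$. This proves (b).

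The same identities show that the receiver's equilibrium utility is $\mathbb E\sum_rf(r)\ell_r(p_\infty)$. Choosing a reaction in ${\rm BR}(p_k)$ at every step yields $\mathbb E\max_r\ell_r(p_\infty)$. This proves (a).

The malicious type can follow her own strategy until $h$ and the benign strategy afterwards. Along the subsequence, her gain converges to $\mathbb P_{\rm m}(h)(f_h^{\rm b}-f_h^{\rm m})\cdot U^{\rm m}$, which must be nonpositive. The benign type has the symmetric deviation. Since
$$p_h(1-p_h)(f^{\rm m}_h-f^{\rm b}_h)=\mathbb E[(p_\infty-p_h)f\mid h],$$
property (c) follows.

Finally, let $q$ be the law of the next state under type $\theta$ at $h$. Changing her action to $P$ only at $h$ gives the limiting gain $\mathbb P(h\mid\theta)\sum_x(P(x)-q(x))w^\theta_{hx}$. This is nonpositive for every $P$, and $q$ is a mixture of the actions she uses. Property (d) follows. ∎

### Proof of Lemma 2

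Encode the counters $(c_1,c_2)$ by $t=2^{-c_1}3^{-c_2}$. The nodes are the locations of the machine and three test nodes $T_J$, for $J=\{2\},\{3\},\{2,3\}$. The start node is the initial location.

The node $T_J$ has an instruction with the single successor $({\rm acc},1)$. For each $j\in J$, it also has an instruction with the single successor $(T_J,j)$. Since a viable set is bounded, it can contain $(T_J,t)$ only if $1/t$ is a finite, possibly empty, product of elements of $J$. Conversely, all such pairs form a viable set.

An increment of the first counter with next location $v'$ is an instruction with successor $(v',1/2)$. A test of the first counter, with next locations $v'$ if zero and $v''$ otherwise, is represented by two instructions. Their successor lists are
$$\{(v',1),(T_{\{3\}},1)\}\qquad\text{and}\qquad\{(v'',2),(T_{\{2,3\}},2)\}.$$
The first can be used in a viable set only if $c_1=0$, and the second only if $c_1\ge1$. For the second counter, exchange $2$ and $3$. Halting locations have no instruction.

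A viable set containing $(v_0,2^{-n})$ must therefore contain every configuration of the true run, so the run cannot halt. If the run is infinite, its configurations together with the above pairs at the test nodes form a viable subset of $V\times(0,1]$. ∎

### Proof of Lemma 3

In this proof, $C$ and the constants in $O(\cdot)$ depend only on the program, the laws chosen before $\mu$, and $\kappa$. The definitions give the following facts.

- **(F1)** Every action in $\mathcal C_i^\pm$ equals $M_i^\pm+O(\mu^2)$.
- **(F2)** The action $P_z$ equals $G_z+O(\mu)$. It has mass at least $\mu$ at $z$ and mass $O(\mu^3)$ elsewhere in $\mathcal Z_*$.
- **(F3)** Every action except $P_0^+$ has mass $O(\mu^3)$ at $x_*$, whereas $P_0^+(x_*)\ge\mu^2/2$.
- **(F4)** A state of $\mathcal Z_i$ has mass at least $\mu^2/C$ under $\mathcal C_i^\pm$ and $O(\mu^3)$ under all other classes. The state $z_0$ has mass at least $\mu^2/2$ under $\mathcal C_0^+$ and $O(\mu^3)$ under all other classes.

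For a vector $u$, write
$$D_0:=\max_{\mathcal Y}|u|,\quad D_1:=\max_{\mathcal Z}|u|,\quad D_2:=|u(x_*)|,\quad E:=\max(D_0,\mu D_1,\mu^2D_2).$$

*Part (a).* Take $u=\Delta$. Use one action from each class, avoiding $P_0^+$. Since the main laws form a basis, (F1) and (F3) give $D_0\le C\mu E$. The guard actions give $\mu D_1\le C(D_0+\mu E)$. The action $P_0^+$ gives the same bound for $\mu^2D_2$. Thus $E\le C\mu E$, and $E=0$ for small $\mu$.

*Part (b).* For a main law $M\ne M_i^+$, the number $M\cdot(M_i^-/M_i^+)-1$ is a positive multiple of
$$B_i^-\cdot(B_i^-/B_i^+)-1>0.$$
For $M=M_i^+$ it is zero. By the choice of $\kappa$, it is positive for every guard law as well. Now $\rho^{-1}$ is bounded by $4$ and equals $M_i^-/M_i^+$ on $\mathcal Y$. Hence (F1) and (F2) prove the first assertion for small $\mu$. The second is symmetric.

*Part (c).* Take $u=\rho-1$, so that
$$\rho^{-1}-1=-u/\rho=-u+u^2/\rho.$$
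Apply both lower bounds in (6) to one action from each class, avoiding $P_0^+$. For every main law $M$, this gives $|M\cdot u|\le C(e+D_0^2+\mu E)$. Hence
$$D_0\le C(e+D_0^2+\mu E).$$

For $z\in\mathcal Z$, use $P_z\cdot\rho\ge1-e$ if $u(z)<0$, and use $P_z\cdot\rho^{-1}\ge1-e$ otherwise. Treat $x_*$ in the same way with the action $P_0^+$. We obtain
$$\max(\mu D_1,\mu^2D_2)\le C(e+D_0+\mu E).$$
Together these bounds give $E\le C_1(e+D_0E+\mu E)$, with $C_1$ independent of $\mu,\tau,\vartheta$. If both $D_0$ and $\mu$ are at most $1/(4C_1)$, then $E\le2C_1e$. This is the first alternative, with $C_0=2C_1/\mu^2$.

It remains to prove the second alternative when $D_0>1/(4C_1)$ and $\mu,e$ are small. Suppose that it fails along a sequence with $\mu,e\to0$. Pass to a subsequence on which each of $\alpha,\beta$ uses a fixed set of classes and guards, and on which their weights converge.

If both mixed actions used the same guard $P_z$, then (6) would give $P_z\cdot(u^2/\rho)\le2e$. This implies $D_0^2=O(e)$, a contradiction. Therefore $\alpha(P_z)>0$ implies $q^{\rm b}(z)=O(\mu^2)$. Since $\rho\le4$, we get $\alpha(P_z)=O(\mu)$. The same holds for $\beta$.

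The limits $\bar q^{\rm m},\bar q^{\rm b}$ are thus mixtures of main laws. Their quotient $\bar\rho$ on $\mathcal Y$ is not identically one. By (6), we have $M\cdot\bar\rho^{-1}\ge1$ for every main or guard law $M$, with equality for those whose class or guard action is used by $\alpha$.

Suppose that two distinct main laws attain equality. Their guard laws (1) then give $\bar\rho^{-1}(y)\ge1$ for all $y\in\mathcal Y$. As main laws are positive, this forces $\bar\rho\equiv1$, a contradiction. Hence exactly one main law $M$ attains equality, and $\bar q^{\rm m}=M$. Likewise, exactly one main law $M'$ satisfies $M'\cdot\bar\rho=1$, and $\bar q^{\rm b}=M'\ne M$.

Now $\bar\rho$ and $\bar\rho^{-1}$ are quotients of main laws, each with a unique minimizing main law. By the choice of $\kappa$, no guard law attains equality for either. Thus $\alpha$ and $\beta$ are supported on two distinct single classes. Unless these are $\mathcal C_i^+$ and $\mathcal C_i^-$ for one $i\ge1$, fact (F4) gives a state at which $\rho$ or $\rho^{-1}$ is at least $1/(C\mu)$. This contradicts $\rho\in[1/4,4]$. ∎

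### Proof of Lemma 4

*Step 1: only exact reactions occur.* For $r\in{\rm BR}(p)$, the quantity $pU^{\rm m}(r)+(1-p)U^{\rm b}(r)$ is zero if $r$ is exact and negative otherwise. Add the two identities of Lemma 1(b) at $h_0$. It follows that $w_{h_0}=(0,0)$ and that, given $h_0$, the vector $f$ is almost surely supported on exact reactions. In particular, $p_\infty$ has terminal odds.

From now on, consider only histories extending $h_0$. Let $\zeta_\infty$ be the $f$-average of the labels, and put $\zeta_h:=\mathbb E[\zeta_\infty\mid h]$. Lemma 1(b) and (7) give
$$w_h=W(p_h,\zeta_h),\qquad L_h\in[1/2,2],\qquad|\zeta_h|\le\eta.$$

*Step 2: each step satisfies (6).* At $h$, let $\alpha,\beta$ be the mixed actions of the malicious and benign types. Let $q^{\rm m},q^{\rm b}$ be their laws, and put $\rho:=q^{\rm m}/q^{\rm b}$ and $\Delta_x:=\zeta_{hx}-\zeta_h$. Since $L_{hx}=L_h\rho_x$, we have $\rho\in[1/4,4]$. Formula (7) yields
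$$
\begin{aligned}
w^{\rm m}_{hx}&={\rm const}-\frac{c-\zeta_h}{L_h}\,\rho_x^{-1}+\frac{\Delta_x}{p_{hx}},\\
w^{\rm b}_{hx}&={\rm const}-(1-c+\zeta_h)L_h\,\rho_x-\frac{\Delta_x}{1-p_{hx}},
\end{aligned}\tag{8}
$$
where the constants do not depend on $x$. The factors $(c-\zeta_h)/L_h$ and $(1-c+\zeta_h)L_h$ are at least $1/8$. The last terms have absolute value at most $3\|\Delta\|$. Moreover, $q^{\rm m}\cdot\rho^{-1}=q^{\rm b}\cdot\rho=1$. Lemma 1(d) therefore implies (6) with
$$e=48\|\Delta\|\le96\eta\le e_0.$$

Call the step *active* if the second alternative of Lemma 3(c) holds, and *idle* otherwise.

Consider an active step with $\alpha$ supported on $\mathcal C_i^+$. Tie actions do not change the probabilities on block $i$. The posterior odds there are thus $2L_h/L_i$ and $L_h/(2L_i)$. Both lie in $[1/2,2]$, so $L_h=L_i$. If instead $\alpha$ is supported on $\mathcal C_i^-$, the same argument gives $L_h=1/L_i$. In particular, active steps occur only at nonterminal odds in $\mathcal L$.

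*Step 3: idle steps change nothing.* At an idle step,
$$|p_{hx}-p_h|\le\|\rho-1\|\le48C_0\|\Delta\|.$$
The plant has full support. Hence the conditional variance of the belief increment is at most $C_2$ times that of the increment of $\zeta$, where $C_2$ depends only on the plant.

Starting from any $h$, let $K\le\infty$ be the first time at which an active step is taken. The odds of $p_K$ lie in $\mathcal L$ almost surely, including when $K=\infty$. Orthogonality of martingale increments gives
$$\mathbb E[(p_K-p_h)^2\mid h]\le C_2\,\mathbb E[(\zeta_K-\zeta_h)^2\mid h]\le4C_2\eta^2.$$

Let $\gamma$ be the least distance between two beliefs with distinct odds in $\mathcal L$. Choose $\eta$ so that $2\sqrt{C_2}\,\eta$, $96C_0\eta$ and $2\eta$ are all less than $\gamma/4$. Then every $p_h$ lies within $\gamma/4$ of exactly one such belief, say $\hat p_h$, and an idle step cannot change $\hat p_h$. Therefore $p_K=\hat p_h$ almost surely, and
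$$p_h=\mathbb E[p_K\mid h]=\hat p_h.$$
So $L_h\in\mathcal L$ at every history, and $\rho\equiv1$ at every idle step.

By (8) and Lemma 1(d), the common law $q^{\rm m}=q^{\rm b}$ at an idle step both maximizes and minimizes $q\cdot\Delta$ over mixtures $q$ of actions. Its value is zero, because $\zeta$ is a martingale. Lemma 3(a) gives $\Delta=0$.

Consequently, both $p$ and $\zeta$ stay constant once terminal odds are reached. Thus $\zeta_h=0$ at odds $1/2$ and $2$, and $\zeta_h=\sigma$ at odds $L({\rm acc})$.

*Step 4: active steps execute instructions.* Suppose that $L_h=L(v)$ with $v\in V$. These odds are not terminal, so an active step eventually occurs, with $p$ and $\zeta$ unchanged until then. We may assume that it occurs at $h$. As $L(v)>1$, Step 2 shows that $\alpha$ is supported on $\mathcal C_i^+$ for an instruction $i$ with source $v$.

All posterior odds lie in $\mathcal L$, so (5) gives $q^{\rm m}=P_i^+$ and $p_{hx}=p^i_x$. Optimality against both tie actions $P_i^+\pm\tau d$ gives
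$$\sum_xd_xw^{\rm m}_{hx}=0\qquad(d\in\mathcal D_i).$$
By (4), outside block $i$ the vector $(w^{\rm m}_{hx})_x$ is a linear combination of $1$, $1/p^i_x$ and $\lambda^i_x/p^i_x$. By (7), there are numbers $a,b,s$ such that
$$\zeta_{hx}=a+bp^i_x+s\lambda^i_x\quad\text{outside block }i.$$
At the two states of $\mathcal Z_i$ with targets $1/2$ and $2$, both $\zeta_{hx}$ and $\lambda^i_x$ vanish. Hence $a=b=0$. Both also vanish on block $i$. The martingale property and (3) now give $s=\zeta_h$. Therefore
$$\zeta_{hx}=\lambda^i_x\zeta_h\quad\text{for all }x.$$
It follows that
$$S:=\{(v,\zeta_h/\sigma):\ v\in V,\ L_h=L(v),\ \zeta_h>0\}$$
is viable, with second coordinates at most $\eta/\sigma$.

Finally, $w_{h_0}=(0,0)$ gives $\zeta_{h_0}=c-p_{h_0}$. Thus $|p_{h_0}-p(v_0)|\le2\eta<\gamma$. Hence $p_{h_0}=p(v_0)$ and $\zeta_{h_0}=\sigma2^{-n}$, so $(v_0,2^{-n})\in S$. ∎

### Proof of Lemma 5

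Since $\mathbb E[p_\infty-p_h\mid h]=0$, any constant may be added to $U^{\rm m}$ in Lemma 1(c).

Suppose first that $2<L_h\le\bar L$. For $r\in{\rm BR}(p_\infty)$, consider $(p_\infty-p_h)(U^{\rm m}(r)+2)$. It is negative for exact reactions and zero for default reactions. For the alarm it is negative unless $p_\infty=p_h=\bar p$. Lemma 1(c) therefore gives:

- **(B1)** If $2<L_h\le\bar L$, the belief never exceeds $\bar p$ after $h$. If $2<L_h<\bar L$, then also $w^{\rm m}_h=-2$.

If $L_h>\bar L$, then $(p_\infty-p_h)(U^{\rm m}(r)+4)$ is zero for the alarm and negative for every other $r\in{\rm BR}(p_\infty)$. Hence:

- **(B2)** If $L_h>\bar L$, then $w_h=(-4,0)$.

The initial odds are $1$. By (B1) and the hypothesis, there are $h$ and $x$ with $L_h\le2$ and $L_{hx}>\bar L$.

All entries of all actions, except $P_0^-(x_*)=\mu^3\vartheta$, are at least $\mu^3/C_3$, where $C_3$ does not depend on $\mu,\tau,\vartheta$. Choose $\vartheta$ so that $\bar L>2C_3/\mu^3$ and $10C_3\vartheta\le\mu^3$. Every state other than $x_*$ then leads from $h$ to odds below $\bar L$. Hence $x=x_*$.

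Let $\alpha,\beta$ be the mixed actions at $h$, with laws $q^{\rm m},q^{\rm b}$. We have
$$L_h\frac{q^{\rm m}(x_*)}{q^{\rm b}(x_*)}>\frac{P_0^+(x_*)}{5P_0^-(x_*)}.\tag{9}$$
Among all actions, $P_0^+$ has the largest mass at $x_*$ and $P_0^-$ has the smallest. Thus (9) implies $L_hq^{\rm m}(x_*)>P_0^+(x_*)/5$. By (F3), for small $\mu$,
$$L_h\,\alpha(P_0^+)\ge1/6.$$
Inequality (9) also implies $q^{\rm b}(x_*)<10\mu^3\vartheta$, and hence
$$1-\beta(P_0^-)\le10C_3\vartheta\le\mu^3.$$
Consequently $q^{\rm b}(z_0)\le2\mu^3$, and
$$L_{hz_0}\ge\frac{(1/6)(\mu^2/2)}{2\mu^3}=\frac1{24\mu}>2.$$
By (B1), $w^{\rm m}_{hz_0}=-2$. By (B2), $w_{hx_*}=(-4,0)$.

The malicious type uses $P_0^+$ and the benign type uses $P_0^-$ with positive probability. Apply Lemma 1(d) to the deviations $\tilde P_0^+$ and $\tilde P_0^-$. With $h_0:=hx_0^\uparrow$, we obtain
$$w^{\rm m}_{h_0}\ge2w^{\rm m}_{hz_0}-w^{\rm m}_{hx_*}=0,\qquad w^{\rm b}_{h_0}\ge w^{\rm b}_{hx_*}=0.\qquad∎$$

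### Proof of Lemma 6

In both profiles below, the receiver always takes a reaction in ${\rm BR}(p_h)$. This is optimal after every history, because his reactions affect neither the states nor the sender's information.

*Part (a).* Take a viable set $S\subset V\times(0,1]$ containing $(v_0,2^{-n})$. For each of its elements, fix an instruction witnessing viability.

The play carries a pair $(v,t)\in S$, initially $(v_0,2^{-n})$. The belief is $p(v)$, and we put $\zeta=\sigma t$. If the chosen instruction is $i$, the malicious type takes $P_i^+$ and the benign type takes $P_i^-$. After the state $x$, the belief becomes $p^i_x$ and $\zeta$ becomes $\lambda^i_x\zeta$. If the new odds are not terminal, this gives another pair in $S$.

If the new odds are terminal, both types take one common action forever. The value of $\zeta$ is then $0$ at odds $1/2$ and $2$, equals $\sigma$ at $L({\rm acc})$, and lies in $[-\eta,\eta]$ at $L({\rm free})$. The receiver uses a deterministic sequence of exact reactions whose labels have limiting average $\zeta$. The sender's utilities are then $W(p,\zeta)$, whatever she does later.

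Assign the value $W(p,\zeta)$ to every history. By (3) and (7), each type's value is the expectation of her next value under her prescribed action. By (4), the tie actions give the malicious type the same expectation. By (8) and Lemma 3(b), all other deviations of either type give a smaller expectation when $\eta$ is small.

Under any deviation, the assigned value is therefore a bounded supermartingale. Terminal odds are reached almost surely, since the current block has probability bounded away from zero under every action. Optional stopping shows that no deviation is profitable after any history and that the assigned values are attained. The initial value is $W(p(v_0),\sigma2^{-n})=(0,0)$.

*Part (b).* At the first step, the malicious type takes $P_0^+$ and the benign type takes $P_0^-$. The play continues as follows.

| First new state | Odds | Continuation | Sender's utilities |
|---|---|---|---|
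| $x_0^\uparrow$ | $L(v_0)$ | profile of part (a) | $(0,0)$ |
| $x_0^\downarrow$ | $1/2$ | common action, exact reaction | $(1-3c,\ (3c-1)/2)$ |
| $x_*$ | $5\bar L$ | alarm forever | $(-4,0)$ |
| any other | below $\bar L$ | common action, default reaction | $(-2,-2)$ |

After $x_*$, the types take $P_1^+$ and $P_1^-$ as long as the odds are at least $4\bar L$. Afterwards they take a common action. One step divides the odds by at most four, so the alarm remains optimal.

We check the sender's incentives at the first step. Add $2$ to the continuation utilities and restrict them to $\mathcal Y$. For each type, the resulting vector is positive on block $0$ and zero elsewhere. The malicious type prefers $x_0^\uparrow$ to $x_0^\downarrow$ by at least $1/2$. The benign type has the opposite preference by at least $1/4$.

The laws $M_0^\pm$ give block $0$ twice the mass that the other main laws give it, and those laws distribute it according to $\bar B_0$. Hence $M_0^+$ and $M_0^-$ are the respective unique maximizers among main laws, with margins uniform over $c\in[1/2,17/24]$. For small $\kappa$, they also beat every guard law by a uniform margin. For small $\mu$, no action outside $\mathcal C_0^+$ is then profitable for the malicious type, and none outside $\mathcal C_0^-$ is profitable for the benign type. By (2) and the table, $\tilde P_0^+$ and $\tilde P_0^-$ give the respective types exactly their prescribed utilities. The profile is therefore a pure PBE.

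After $x_*$, the reciprocal odds form a nonnegative $\mathbb P_{\rm m}$-martingale starting at $1/(5\bar L)$. By the maximal inequality, they ever exceed $1/(4\bar L)$ with probability at most $4/5$. On the complementary event, the types use $P_1^+\ne P_1^-$ forever, and the strong law of large numbers gives $p_\infty=1$ almost surely. The total probability is at least $P_0^+(x_*)/5$. ∎

### Proof of Theorem 1

All parameters are fixed rationals, and $n$ enters only through $c$. This proves the assertions about the data.

If $n\in H$ and some equilibrium had a belief above $\bar p$, Lemmas 5 and 4 would produce a viable set containing $(v_0,2^{-n})$. This contradicts Lemma 2. If $n\notin H$, apply Lemma 6(b). Thus, for every class of equilibria containing the pure PBE, the utilities are detection-averse exactly when $n\in H$. ∎

### Proof of Corollary 1

For (a), Lemma 6(b) gives a pure PBE that is not asymptotically benign when $n\notin H$.

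For $n\in H$, we follow the argument of [1]. Under $\mathbb P_{\rm m}$, the reciprocal odds are a nonnegative martingale, bounded below by $1/\bar L$. Thus the odds converge to a positive finite number. By finiteness and full support, there is $\epsilon>0$ such that, whenever the prescribed actions differ, the odds are multiplied by at least $1+\epsilon$ with conditional probability at least $\epsilon$. By the conditional Borel–Cantelli lemma, the actions can differ only finitely often, almost surely.

For (b), Lemmas 2, 4 and 6(a) show that $(0,0)$ is attained in $\mathcal G(n,p(v_0))$ exactly when $n\notin H$. Part (c) follows from the gap in Theorem 1. ∎

### Proof of Theorem 2

Given an equilibrium, take $f$ from Lemma 1 and put
$$y_*=\mathbb E[\mathbf 1_{\{p_\infty=1\}}f],\quad y_{\rm m}=\mathbb E[p_\infty\mathbf 1_{\{p_\infty<1\}}f],\quad y_{\rm b}=\mathbb E[(1-p_\infty)f].$$
Lemma 1(a) and $\mathbb Ep_\infty=\pi$ give the first two constraints. Lemma 1(c) at the initial history gives the third. The objective equals $\mathbb P(p_\infty=1)/\pi=\mathbb P_{\rm m}(p_\infty=1)$. Thus $D$ is an upper bound.

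If $D=0$, it is attained by an equilibrium in which both types always take the same action. Otherwise, take an optimal solution and construct a plant with two actions.

At the first step, one action produces the state $(r,0)$ with probability $y_{\rm m}(r)/\pi$ and the state $(r,1)$ with probability $y_*(r)/\pi$. The other produces $(r,0)$ with probability $y_{\rm b}(r)/(1-\pi)$. At later steps, the plant emits a noisy copy of the action.

Let the malicious type start with the first action and the benign type with the second, and let both take a common action afterwards. The receiver repeats the reaction $r$ named in the first new state. The first two constraints make this optimal for him, and the third makes the initial actions optimal for the sender. The belief equals one after every state $(r,1)$, so the detection probability is at least $D$. ∎

## References

[1] H. Sasahara and H. Sandberg, "Asymptotic security using Bayesian defense mechanism with application to cyber deception," arXiv:2201.02351.

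[2] M. W. Cripps, G. J. Mailath, and L. Samuelson, "Imperfect monitoring and impermanent reputations," *Econometrica*, vol. 72, 2004.

[3] "A square-root law for covert control of Markov decision processes," arXiv:2612.48345.

[4] S. Hart, "Nonzero-sum two-person repeated games with incomplete information," *Mathematics of Operations Research*, vol. 10, pp. 117–153, 1985.

[5] R. J. Aumann and S. Hart, "Long cheap talk," *Econometrica*, vol. 71, pp. 1619–1660, 2003.

[6] A. Blume, O. J. Board, and K. Kawamura, "Noisy talk," *Theoretical Economics*, vol. 2, 2007.

[7] Y. Babichenko, I. Talgam-Cohen, H. Xu, and K. Zabarnyi, "Algorithmic cheap talk," arXiv:2311.09011.

[8] R. Paes Leme, J. Schneider, H. Shang, and S. Zheng, "Bayesian conversations," arXiv:2307.08827.

[9] O. Madani, S. Hanks, and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artificial Intelligence*, vol. 147, 2003.

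[10] M. Ummels and D. Wojtczak, "The complexity of Nash equilibria in stochastic multiplayer games," *Logical Methods in Computer Science*, vol. 7, no. 3, 2011.

[11] T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis, and C. Wiltsche, "On stochastic games with multiple objectives," in *Proc. Mathematical Foundations of Computer Science*, 2013.

[12] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[13] D. Abreu, D. Pearce, and E. Stacchetti, "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, vol. 58, 1990.

[14] R. B. Myerson, "Optimal coordination mechanisms in generalized principal–agent problems," *Journal of Mathematical Economics*, vol. 10, 1982.

[15] F. Forges, "An approach to communication equilibria," *Econometrica*, vol. 54, 1986.

[16] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.
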